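# A CONVERSE TO THE IMPLICIT FUNCTION THEOREM: SMOOTH SELECTORS, MARQUEES AND HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The smooth implicit function theorem assumes that the derivative with respect to the unknown is surjective and has a complemented kernel. We show that, at any finite order of smoothness, the second assumption can be dropped for all equations in a real Banach space $Y$ only if $Y$ is isomorphic to a Hilbert space. Equations with two real parameters suffice for this conclusion. On every other space there is a $C^1$ map, whose derivatives are surjective and have infinite-dimensional kernels, such that no level set has a marquee of dimension greater than one.

## CONTENTS

1. Selectors of linear multi-valued mappings
2. Level sets and their marquees

---

Let $X$, $Y$, $W$ be real Banach spaces, let $r\ge 1$ be an integer, and let $F:X\times Y\to W$ be of class $C^r$. Suppose that $(x_0,y_0)$ solves the equation

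$$F(x,y)=0 \tag{1}$$

and that $F'_y(x_0,y_0)$ is onto. By the Lyusternik–Graves theorem the sets $a(x)=\{y:F(x,y)=0\}$ are nonempty for $x$ near $x_0$. If the kernel of $F'_y(x_0,y_0)$ is complemented, the mapping $a$ also has a $C^r$ selector near $x_0$.

Pshenichny's theory of marquees [1], a Banach space version of Boltyanskii's tents [2], uses complements in the same way. His Theorem 4 allows only finitely many equations, Theorem 5 assumes a topological direct sum, and Theorem 6 assumes a continuous linear selector. We ask: **in which spaces $Y$ does surjectivity alone produce smooth selectors and marquees?**

The answer is that $Y$ must be *Hilbertian*, that is, isomorphic to a Hilbert space (Theorems 4 and 5). For selectors it is enough to test the equations $Qy=g(x)$, where $Q$ is a linear quotient map, $x\in\mathbb R^2$ and $g\in C^r$. The order $r$ is finite throughout, and we claim nothing about $C^\infty$ data.

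The closest earlier results are of two kinds. Lindenstrauss and Tzafriri [3] proved that $Y$ is Hilbertian if all its closed subspaces are complemented. It is known to be enough that every quotient map $Y\to Y/N$ have a Lipschitz right inverse on the whole of $Y/N$; see [4, Theorem 3.B.6]. Theorem 5 strengthens both statements, since it only requires liftings of maps of the plane, or of the lattice $\mathbb Z^2$. In the other direction, Kaballo's lifting theory [5], together with the fact that $C^r$ of a square is not an $\mathcal L_\infty$-space [6, 7], shows that $C^r$ maps of two variables fail to lift through *some* quotient map. That argument does not determine the spaces in which this happens. Finally, An and Neeb [8, Theorem 3.6] prove a regular value theorem without complements, assuming that the level set has smooth local parametrizations. By Theorem 4 this assumption can fail in every non-Hilbertian space.

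We use the following notation. A *disc* is an open disc in $\mathbb R^2$, and it is *rational* if its centre and radius are rational. By $C^r_b(W)$ we denote the Banach space of $C^r$ maps $g:\mathbb R^2\to W$ with

$$\|g\|_r=\max_{i+j\le r}\ \sup_x\|\partial_1^i\partial_2^jg(x)\|<\infty .$$

For a $C^{r-1}$ map $h$ on a disc $D$, let $[h]_D$ be the largest Lipschitz constant of its partial derivatives of order $r-1$. The map is of class $C^{r-1,1}$ if $[h]_D<\infty$. For $r=1$ this means that $h$ is Lipschitz. Note that $[g]_D\le2\|g\|_r$.

A *quotient map* is a linear operator that maps the open unit ball onto the open unit ball. The Banach–Mazur distance from a space $Z$ to a Hilbert space is $d(Z)$.

## 1. SELECTORS OF LINEAR MULTI-VALUED MAPPINGS

It is convenient to work with approximate liftings.

**DEFINITION** *Let $\lambda\ge1$. A quotient map $Q:Z\to W$ is $\lambda$-lifting on the disc $D$ if for every $g\in C^r_b(W)$ with $\|g\|_r\le1$ and every $\eta>0$ there is $h:D\to Z$ with*

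$$[h]_D\le\lambda,\qquad [Qh-g]_D\le\eta .$$

Functions $c_1,\dots,c_m$ on $\{-1,1\}^m$ are called *predictable* if $c_i$ depends only on the first $i-1$ coordinates. The first lemma passes from the plane to martingales. The use of rapidly oscillating variables for this purpose comes from Bourgain's transference argument [9] and from the method of laminates, as in [10].

**LEMMA 1** *Let $Q:Z\to W$ be $\lambda$-lifting on a disc $D$, and let $\beta_1,\dots,\beta_m$ be real numbers. Let $c_1,\dots,c_m$ be predictable $W$-valued functions such that, with the convention $0^0=1$,*

$$\Big\|\sum_i\beta_i^{\,p}\sigma_ic_i(\sigma)\Big\|\le1,\qquad \sigma\in\{-1,1\}^m,\quad p=0,1,\dots,r .$$

*Then there are predictable $Z$-valued functions $b_i$ with $Qb_i=c_i$ and*

$$\Big\|\sum_i\sigma_ib_i(\sigma)\Big\|\le5\lambda,\qquad \Big\|\sum_i\beta_i\sigma_ib_i(\sigma)\Big\|\le5\lambda,\qquad\sigma\in\{-1,1\}^m. \tag{2}$$

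**PROOF** Extend $c_i$ to a function of $t_1,\dots,t_{i-1}\in\mathbb R$ that is affine in each variable, and put

$$A_p(t)=\sum_i\beta_i^{\,p}\,t_i\,c_i(t_1,\dots,t_{i-1}).$$

These maps are affine in each variable, so $\|A_p\|\le1$ on $[-1,1]^m$ for $p\le r$.

Choose a smooth $1$-periodic function $\rho$ with $|\rho|\le1$ and mean zero. We require $\kappa=\int_0^1\rho^2$ to be so close to $1$ that $\|A_p\|\le3/2$ on $[-1/\kappa,1/\kappa]^m$ for $p\le r$. The function $s=\rho/\kappa$ satisfies

$$\int_0^1(1\pm\rho)=1,\qquad\int_0^1s\,(1\pm\rho)=\pm1,\qquad\int_0^1s\rho=1. \tag{3}$$

Since the means of $\rho$ and $s$ vanish, there are periodic functions $\rho_1$ and $\Gamma$ with $\rho_1'=\rho$ and $\Gamma^{(r)}=s$. Fix also a smooth function $\chi\ge0$ with compact support in $D$ and $\int\chi=1$. In what follows $n\to\infty$, and the constants in $O(\cdot)$ may depend on all the data fixed so far.

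Put $\theta_i=\theta_i(x)=n^i(\beta_ix_1+x_2)$ and

$$g_n(x)=\sum_i n^{-ir}\,\Gamma(\theta_i)\,c_i\big(s(\theta_1),\dots,s(\theta_{i-1})\big).$$

A derivative falling on $\Gamma(\theta_i)$ produces the factor $n^i\beta_i$ or $n^i$, while a derivative falling on the last factor produces $O(n^{i-1})$. Hence, uniformly in $x$,

$$\partial_1^p\partial_2^{r-p}g_n=A_p\big(s(\theta_1),\dots,s(\theta_m)\big)+O(1/n),$$

and the derivatives of order less than $r$ are $O(1/n)$. Thus $\|g_n\|_r\le2$ for large $n$.

Take $h_n$ with $[h_n]_D\le2\lambda$ and $[Qh_n-g_n]_D\le1/n$. Let $u_n$ be the convolution of $\partial_2^{r-1}h_n$ with a smooth probability density of sufficiently small support. Near the support of $\chi$ the map $u_n$ is smooth and satisfies

$$\|\partial_1u_n\|,\ \|\partial_2u_n\|\le2\lambda,\qquad Q\,\partial_2u_n=A_0\big(s(\theta_1),\dots,s(\theta_m)\big)+O(1/n). \tag{4}$$

For $\sigma\in\{-1,1\}^m$ define

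$$\Phi_i=\chi\prod_{j<i}\big(1+\sigma_j\rho(\theta_j)\big)\ge0,\qquad b_i^n(\sigma)=\int\Phi_i\,\rho(\theta_i)\,\partial_2u_n\,dx .$$

The functions $b_1^n,\dots,b_m^n$ are predictable. We shall check that they have the required properties up to errors tending to zero.

If $G$ is continuous on the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, with values in a finite-dimensional space, then

$$\int\chi\,G(\theta_1,\dots,\theta_m)\,dx\to\int_{\mathbb T^m}G. \tag{5}$$

Indeed, for a nonzero $k\in\mathbb Z^m$ the coefficient of $x_2$ in $\sum k_i\theta_i$ tends to infinity in absolute value. So (5) holds for characters by the Riemann–Lebesgue lemma, and for general $G$ by uniform approximation. From (4) and (5),

$$Qb_i^n(\sigma)\to\int_{\mathbb T^m}A_0\big(s(t_1),\dots,s(t_m)\big)\,\rho(t_i)\prod_{j<i}\big(1+\sigma_j\rho(t_j)\big)\,dt .$$

A term of $A_0$ with index $q>i$ vanishes on integration in $t_q$, and a term with index $q<i$ vanishes on integration in $t_i$. By (3) the remaining term gives $c_i(\sigma)$. Therefore

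$$Qb_i^n(\sigma)\to c_i(\sigma). \tag{6}$$

Next take $\varphi=n^{-i}\Phi_i\,\rho_1(\theta_i)$. Since $\nabla\Phi_i=O(n^{i-1})$, we have

$$\partial_1\varphi=\beta_i\Phi_i\rho(\theta_i)+O(1/n),\qquad\partial_2\varphi=\Phi_i\rho(\theta_i)+O(1/n).$$

Integration by parts gives $\int\partial_2\varphi\,\partial_1u_n=\int\partial_1\varphi\,\partial_2u_n$. In view of (4), this says that

$$\int\Phi_i\,\rho(\theta_i)\,\partial_1u_n\,dx=\beta_ib_i^n+O(1/n).$$

Finally, $\sigma_i\Phi_i\rho(\theta_i)=\Phi_{i+1}-\Phi_i$ and $\Phi_1=\chi$. Summing over $i$ we obtain

$$\sum_i\sigma_ib_i^n=\int(\Phi_{m+1}-\chi)\,\partial_2u_n\,dx,\qquad \sum_i\beta_i\sigma_ib_i^n=\int(\Phi_{m+1}-\chi)\,\partial_1u_n\,dx+O(1/n).$$

By (5), $\int\Phi_{m+1}\to1$. So both sums have norm at most $4\lambda+o(1)$. By (6) we can add predictable corrections of norm $o(1)$ to the $b_i^n$ so that their images are exactly the $c_i$. For large $n$ this gives (2). Q.E.D.

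The second lemma is the main step. It lifts a martingale while controlling its values and each of its increments at the same time. One partial derivative records the values, and the other records the increments, magnified and one at a time.

**LEMMA 2** *Let $Q:Z\to W$ be $\lambda$-lifting on some disc, and let $\tau\ge\alpha_1\ge\dots\ge\alpha_m>0$. Let $v_1,\dots,v_m$ be predictable $W$-valued functions of $\varepsilon\in\{-1,1\}^m$ such that, for all $\varepsilon$, $j$ and $q$,*

$$\|v_j\|\le\alpha_j,\qquad\Big\|\sum_{j\le q}\varepsilon_jv_j\Big\|\le\tau .$$

*Then there are predictable $Z$-valued functions $e_j$ such that, for all $\varepsilon$,*

$$Qe_j=v_j,\qquad\|e_j\|\le10\lambda\alpha_j,\qquad\Big\|\sum_j\varepsilon_je_j\Big\|\le10\lambda\tau .$$

**PROOF** By homogeneity we may take $\tau=1$. We use $2m$ signs $\sigma=(\varepsilon_1,\delta_1,\dots,\varepsilon_m,\delta_m)$. Let $I_j=1$ if $\delta_1=\dots=\delta_{j-1}=-1$, and $I_j=0$ otherwise. Put

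$$\beta_{2j-1}=\alpha_j,\qquad c_{2j-1}=I_jv_j/\alpha_j,\qquad\beta_{2j}=0,\qquad c_{2j}=I_j\varepsilon_jv_j/\alpha_j .$$

The functions $c_i$ are predictable. For $p=0$ the sum in Lemma 1 equals

$$\sum_jI_j(1+\delta_j)\,\varepsilon_jv_j/\alpha_j .$$

Only the first $j$ with $\delta_j=1$ can contribute, so the norm is at most $2$. For $p\ge1$ the sum equals $\sum_jI_j\alpha_j^{p-1}\varepsilon_jv_j$. The numbers $I_j\alpha_j^{p-1}$ lie in $[0,1]$ and do not increase, so Abel summation bounds the norm by $1$.

Lemma 1 now gives predictable $b_i$ with $Qb_i=c_i$ that satisfy (2) with $10\lambda$ in place of $5\lambda$. The function $b_i$ is the average of $\sigma_i\sum_q\sigma_qb_q$ over $\sigma_i,\dots,\sigma_{2m}$, so $\|b_i\|\le10\lambda$. Define

$$e_j(\varepsilon)=\alpha_j\,b_{2j-1}(\varepsilon_1,-1,\dots,\varepsilon_m,-1).$$

Then the $e_j$ are predictable, $Qe_j=v_j$ and $\|e_j\|\le10\lambda\alpha_j$. The sum $\sum\varepsilon_je_j$ is the second sum in (2) at $\delta_1=\dots=\delta_m=-1$. Q.E.D.

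Let $\|\cdot\|_{L_2}$ refer to the uniform probability on $\{-1,1\}^m$. The type 2 and cotype 2 constants $T_2(Z)$ and $C_2(Z)$ are the least numbers, possibly infinite, such that

$$\Big\|\sum\varepsilon_jz_j\Big\|_{L_2}\le T_2(Z)\Big(\sum\|z_j\|_{L_2}^2\Big)^{1/2},\qquad\Big(\sum\|z_j\|_{L_2}^2\Big)^{1/2}\le C_2(Z)\Big\|\sum\varepsilon_jz_j\Big\|_{L_2}$$

for all finite families of vectors $z_j\in Z$. If predictable functions $z_j$ are allowed, we get the martingale constants $\widetilde T_2(Z)$ and $\widetilde C_2(Z)$. By orthogonality, all four constants are at most $d(Z)$.

In general $Z$ need not have type 2 or cotype 2 even if a subspace $N$ and the quotient $Z/N$ are both Hilbert spaces [11, 12]. The lifting property excludes this.

**THEOREM 1** *Let $Q:Z\to W$ be $\lambda$-lifting on some disc, and let $N=\operatorname{Kern}Q$. Then*

$$T_2(Z)\le60\lambda\big(T_2(W)+\widetilde T_2(N)\big),\qquad C_2(Z)\le60\lambda\big(C_2(W)+\widetilde C_2(N)\big).$$

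**PROOF** Take $z_1,\dots,z_m\in Z$, numbered so that $\alpha_j=\|Qz_j\|$ does not increase. Put

$$S=\sum\varepsilon_jz_j,\qquad\gamma=\Big(\sum\|z_j\|^2\Big)^{1/2},\qquad\mu=\|QS\|_{L_2}.$$

Then $\mu\ge\alpha_1$. If $\mu=0$, all the $z_j$ lie in $N$ and the required estimates are immediate. So let $\mu>0$.

Let $\nu$ be the first $q$ with $\|\sum_{j\le q}\varepsilon_jQz_j\|>2\mu$, and let $\nu=m$ if there is none. Doob's inequality gives $\mathbb P(\nu<m)\le1/4$. The stopped sum $S'=\sum_{j\le\nu}\varepsilon_jz_j$ is a conditional expectation of $S$. Moreover, by independence,

$$\|S-S'\|_{L_2}^2=\sum_{q<m}\mathbb P(\nu=q)\Big\|\sum_{j>q}\varepsilon_jz_j\Big\|_{L_2}^2\le\tfrac14\|S\|_{L_2}^2 .$$

Hence

$$\|S'\|_{L_2}\le\|S\|_{L_2}\le2\|S'\|_{L_2}. \tag{7}$$

The functions $v_j=\mathbf 1_{\{j\le\nu\}}Qz_j$ are predictable, and the partial sums of $\sum\varepsilon_jv_j$ have norm at most $3\mu$. Apply Lemma 2 with $\tau=3\mu$ to the indices with $\alpha_j>0$, and put $e_j=0$ for the other indices. The functions

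$$k_j=\mathbf 1_{\{j\le\nu\}}z_j-e_j$$

are predictable, take values in $N$, and satisfy $\|k_j\|\le11\lambda\|z_j\|$. Also $S'=\sum\varepsilon_je_j+\sum\varepsilon_jk_j$. By (7),

$$\|S\|_{L_2}\le2\big(30\lambda\mu+11\lambda\widetilde T_2(N)\gamma\big).$$

Since $\mu\le T_2(W)\gamma$, the first inequality follows.

For the second, note that $\mathbb P(j\le\nu)\ge3/4$ for every $j$. Therefore

$$\frac{\sqrt3}{2}\gamma\le\Big(\sum\|e_j\|_{L_2}^2\Big)^{1/2}+\Big(\sum\|k_j\|_{L_2}^2\Big)^{1/2}\le10\lambda C_2(W)\mu+\widetilde C_2(N)\big(\|S'\|_{L_2}+30\lambda\mu\big).$$

Both $\mu$ and $\|S'\|_{L_2}$ are at most $\|S\|_{L_2}$, and $62/\sqrt3<60$. Q.E.D.

Now let $L$ be a closed linear subspace of $X\times Y$, and let $l(x)=\{y:(x,y)\in L\}$. The remark after Theorem 6 of [1] asks for conditions under which $l$ has a continuous linear selector. For two classes of spaces this can be tested on surfaces.

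**THEOREM 2** *Suppose that $l(x)\ne\emptyset$ for all $x\in X$ and that one of the following conditions holds:*

1. *$X$ has type 2 and $l(0)$ is Hilbertian;*
2. *$X$ is Hilbertian and $\widetilde C_2(l(0))<\infty$.*

*Then either $l$ has a continuous linear selector, or for all $g$ in a residual subset of $C^r_b(X)$ the mapping $l\circ g$ has no $C^{r-1,1}$ selector on any disc.*

**PROOF** Let $Q:L\to X$ be the coordinate projection. After an equivalent renorming of $X$ it is a quotient map, and its kernel is $\{0\}\times l(0)$.

For a rational disc $D$ and an integer $k\ge 1$, let $\mathcal A(D,k)$ be the set of those $g\in C_b^r(X)$ that equal $Qh$ on $D$ for some $h:D\to L$ with $[h]_D\le k$. If all these sets are nowhere dense, the second alternative holds.

Otherwise the closure of some $\mathcal A(D,k)$ has an interior point. This closure is convex and symmetric, so it contains a ball centred at $0$. Thus $Q$ is $\lambda$-lifting on $D$ for some $\lambda$, and Theorem 1 applies.

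Under condition 1 the space $L$ has type 2. By Maurey's theorem [13], a Hilbertian closed subspace of a space of type 2 is complemented. So $Q$ has a bounded linear right inverse.

Under condition 2 the space $L$ has cotype 2. The space $l(0)$ is superreflexive [14], and superreflexivity passes from a subspace and its quotient to the whole space [11]. So $L$ is superreflexive, hence $K$-convex, and its dual has type 2 [15]. By Maurey's theorem $Q^*$ has a left inverse. By reflexivity $Q$ has a right inverse.

In both cases the second coordinate of the right inverse is a continuous linear selector of $l$. Q.E.D.

**EXAMPLE 1** Let $Q:Z\to\ell_2$ be a surjection whose kernel is Hilbertian and uncomplemented, for instance the Kalton–Peck quotient map [12]. Take $l=Q^{-1}$ and $r=1$. For a generic $g\in C^1_b(\ell_2)$, the equation $Qz=g(x)$ has no Lipschitz solution $z(x)$ on any disc.

**EXAMPLE 2** Some assumption on $l(0)$ is needed in Theorem 2, even when $X=\ell_2$ and $Y$ is separable. Let $B$ be the closed unit disc, $\mathcal F(B)$ its Lipschitz-free space, and $\delta:B\to\mathcal F(B)$ the canonical isometry. Consider the separable Banach space of $C^1$ maps $B\to\ell_2$ vanishing at $0$, with the Lipschitz norm. Let $(g_k)$ be dense in its unit ball, and write $g_k=T_k\delta$ with $T_k$ linear and $\|T_k\|\le1$.

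Put $Y=\ell_1(\mathcal F(B))$ and $Q(y_k)_k=\sum T_ky_k$. Each $g$ in our space is a sum $\sum a_kg_k$ with $\sum|a_k|<\infty$, so it has the Lipschitz lifting $x\mapsto(a_k\delta(x))_k$. It follows that $Q$ is onto and that every $C^1$ map $B\to\ell_2$ has a Lipschitz lifting. But $Y$ has the Dunford–Pettis property by Mason's theorem [16, Corollary 2 and Lemma 12]. So $Y$ contains no complemented copy of $\ell_2$, and $Q^{-1}$ has no continuous linear selector.

## 2. LEVEL SETS AND THEIR MARQUEES

By Example 2, the lifting property of a single quotient map does not make its kernel complemented. We therefore cannot simply appeal to [3]. We do borrow from [3] the idea of adjoining a Euclidean space of the same dimension and deriving a self-improving inequality.

**THEOREM 3** *Let $V$ be an $n$-dimensional normed space. If every quotient map defined on $V\oplus_1\ell_2^n$ is $\lambda$-lifting on a disc $D$, then*

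$$d(V)\le(105\lambda)^{12}.$$

**PROOF** Put $d=d(V)$, and choose a Euclidean norm on $V$ with $|v|\le\|v\|\le d|v|$. For $1\le t\le d$, let $H_t$ be $V$ with the norm $t|\cdot|$. Let $V_t$ be $V$ normed by Peetre's functional

$$\|v\|_{(t)}=\inf_{w\in V}\big(\|v-w\|+t|w|\big).$$

Then $|v|\le\|v\|_{(t)}\le t|v|$ and $V_d=V$. Addition $V\oplus_1H_t\to V_t$ is a quotient map, so it is $\lambda$-lifting on $D$.

Let $1\le t\le s\le d$. Since $\|v\|_{(t)}\le\|v\|_{(s)}\le\|v\|$, addition

$$V_s\oplus_1H_t\to V_t$$

is also a quotient map, and the same maps $h$ show that it is $\lambda$-lifting on $D$. Its kernel $N$ consists of the pairs $(v,-v)$. The norm of such a pair lies between $t|v|$ and $2s|v|$, so $d(N)\le2s/t$. Theorem 1 gives

$$T_2(V_s)\le60\lambda\big(T_2(V_t)+2s/t\big), \tag{8}$$

and the same inequality for $C_2$.

Put $q=d^{1/3}$. We have $T_2(V_q)\le d(V_q)\le q$. Applying (8) with $(t,s)=(q,q^2)$ and then with $(t,s)=(q^2,q^3)$, we get

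$$T_2(V_{q^2})\le180\lambda q,\qquad T_2(V)\le60\lambda(180\lambda q+2q)\le(105\lambda)^2q .$$

In the same way $C_2(V)\le(105\lambda)^2q$. Kwapień's theorem [17, 18] states that $d(Z)\le T_2(Z)C_2(Z)$ for every Banach space $Z$. Hence $q^3\le(105\lambda)^4q^2$. Q.E.D.

The passage to infinite dimensions follows a standard pattern; compare [19].

**LEMMA 3** *Let $Y$ be a non-Hilbertian Banach space and let $D_1,D_2,\dots$ be discs. There are finite-dimensional subspaces $E_k\subset G_k\subset Y$ such that:*

1. *on the closed linear span $G$ of all the $G_k$ there are projections $\pi_k$ onto $G_k$ with $\|\pi_k\|\le4$ and $\pi_kG_j=\{0\}$ for $j\ne k$;*
2. *the quotient map $Q_k:G_k\to G_k/E_k$ is not $k2^k$-lifting on $D_k$.*

**PROOF** We use two classical facts about infinite-dimensional spaces [18]. By Mazur's lemma, for each finite-dimensional subspace $V$ there is a closed subspace of finite codimension whose elements $w$ satisfy $\|v\|\le2\|v+w\|$ for all $v\in V$. By Dvoretzky's theorem, there are subspaces $2$-isomorphic to $\ell_2^n$ for every $n$.

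Let $Y'\subset Y$ be closed and of finite codimension, and let $\lambda\ge1$. The space $Y'$ is not Hilbertian. By Kwapień's theorem it contains a finite-dimensional subspace $V$ with $d(V)>(840\lambda)^{12}$. The two facts give a subspace $H\subset Y'$ with $\dim H=\dim V$, and a Euclidean norm on $H$, such that

$$\|w\|\le|w|\le2\|w\|,\qquad\|v\|\le2\|v+w\|\qquad(v\in V,\ w\in H).$$

Consequently $\|v+w\|\le\|v\|+|w|\le8\|v+w\|$. If all quotient maps of $V+H$ were $\lambda$-lifting on a given disc, those of $V\oplus_1\ell_2^{\dim V}$ would be $8\lambda$-lifting there. This contradicts Theorem 3.

Now choose $G_k$ and $E_k$ successively by this procedure, with $\lambda=k2^k$ and the disc $D_k$. We take $G_k$ inside $Y_k$, where $Y=Y_1\supset Y_2\supset\cdots$ are closed subspaces of finite codimension. By Mazur's lemma we may require

$$\|v\|\le2\|v+w\|,\qquad v\in G_1+\dots+G_k,\quad w\in Y_{k+1}.$$

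The partial sum projections then have norm at most $2$, which gives condition 1. Q.E.D.

By a $C^r$ *surface* we mean the image of a disc under a $C^r$ map whose derivative is everywhere injective.

**THEOREM 4** *Let $Y$ be a non-Hilbertian real Banach space and $r\ge1$ an integer. There is a closed subspace $N\subset Y$ for which the quotient map $Q:Y\to W=Y/N$ has the following properties.*

1. *For some $g\in C^r_b(W)$ the equation $Qy=g(x)$ has no solution $y(x)$ of class $C^{r-1,1}$ on any disc.*
2. *For each $\eta\in(0,1)$ there is a $C^r$ map $f:Y\to W$ with $\|f'(y)-Q\|\le\eta$ for all $y$, such that every $f'(y)$ is onto and has infinite-dimensional kernel, but no level set of $f$ contains a $C^r$ surface.*
3. *If $r=1$, some Lipschitz map $\mathbb Z^2\to W$ has no Lipschitz lifting to $Y$.*

**PROOF** Let $(i_k,j_k,D_k)$ be a sequence in which each triple of two positive integers and a rational disc occurs infinitely often. Apply Lemma 3, and let $N$ be the closed linear span of the $E_k$. An isometry is $2$-lifting, so every $E_k$ is nonzero and $\dim N=\infty$.

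We regard $G/N$ as a closed subspace of $W$, so that $Q^{-1}(G/N)=G$. Since $\pi_kN\subset E_k\subset N$, there are bounded operators

$$J_k:G_k/E_k\to G/N,\qquad\bar\pi_k:G/N\to G_k/E_k$$

defined by $J_kQ_k=Q$ on $G_k$ and $\bar\pi_kQ=Q_k\pi_k$ on $G$. They satisfy $\|J_k\|\le1$, $\bar\pi_kJ_k=I$, and $\bar\pi_kJ_j=0$ for $j\ne k$.

By condition 2 of Lemma 3 there are maps $g_k\in C_b^r(G_k/E_k)$ with $\|g_k\|_r\le2^{-k}$ such that, for $h:D_k\to G_k$ of class $C^{r-1,1}$,

$$Q_kh=g_k\ \text{ on }D_k\quad\Longrightarrow\quad[h]_{D_k}>k. \tag{9}$$

*Property 1.* Put $g=\sum J_kg_k$. Suppose that $Qh=g$ on a disc $D$ and $[h]_D<\infty$. We may take $D$ rational. The values of $h$ lie in $G$, and applying $\bar\pi_k$ gives $Q_k\pi_kh=g_k$. By (9), $4[h]_D>k$ for the infinitely many $k$ with $D_k=D$. This is impossible.

*Property 2.* The space $G$ is separable, so some sequence $y_1^*,y_2^*,\dots$ in the unit ball of $Y^*$ separates its points. Put

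$$R_ky=\big(\langle y,y^*_{i_k}\rangle,\langle y,y^*_{j_k}\rangle\big),\qquad f_0(y)=\sum_kJ_kg_k(R_ky),\qquad f=Q-\frac\eta2f_0 .$$

For $p\le r$, the $p$-th derivative of the $k$-th term has norm at most $2^{p-k}$. So $f$ is of class $C^r$ and $\|f'(y)-Q\|\le\eta$. An operator at distance less than $1$ from a quotient map is onto. Thus the segment from $Q$ to $f'(y)$ consists of surjections. The semi-Fredholm index is constant along this segment, so $\operatorname{Kern}f'(y)$ is infinite-dimensional.

Suppose that $\psi$ parametrizes a $C^r$ surface in a level set of $f$, and let $y_0=\psi(t_0)$. Then

$$Q\big(\psi(t)-y_0\big)=\frac\eta2\big(f_0(\psi(t))-f_0(y_0)\big)\in G/N. \tag{10}$$

Hence $\psi-y_0$ takes values in $G$, and the range of $\psi'(t_0)$ is a plane in $G$. Some two functionals $y_i^*,y_j^*$ are linearly independent on this plane. Let $R:Y\to\mathbb R^2$ be the operator that they define.

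By the inverse function theorem, $R\psi$ is a $C^r$ diffeomorphism near $t_0$. So on some rational disc $D$ the map $\phi=\psi\circ(R\psi)^{-1}$ is defined and satisfies $R\phi(x)=x$ and $[\phi]_D<\infty$.

Take any $k$ with $(i_k,j_k,D_k)=(i,j,D)$. Then $R_k=R$, and applying $\bar\pi_k$ to (10) gives

$$Q_k\pi_k\big(\phi(x)-y_0\big)=\frac\eta2\big(g_k(x)-g_k(Ry_0)\big),\qquad x\in D.$$

Thus $\frac2\eta\pi_k(\phi-y_0)$, plus a suitable constant, lifts $g_k$ on $D_k$. By (9), $8[\phi]_D/\eta>k$. This cannot hold for infinitely many $k$.

*Property 3.* Let $r=1$, and suppose that every Lipschitz map $\mathbb Z^2\to W$ has a Lipschitz lifting. Apply the open mapping theorem to the spaces of Lipschitz maps vanishing at the origin. It shows that the lifting can be chosen to increase the Lipschitz constant by at most a fixed factor $c\ge1$. By scaling, the same holds on each lattice $n^{-1}\mathbb Z^2$.

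Take any $u\in C^1_b(G_k/E_k)$ with $\|u\|_1\le1$. Lift the restriction of $J_ku$ to $n^{-1}\mathbb Z^2$. The lifting takes values in $G$, and composing it with $\pi_k$ gives an $8c$-Lipschitz lifting of $u$ on this lattice.

Cut each cell along a diagonal and extend the lifting affinely to the triangles. We obtain $h_n$ with $[h_n]_{D_k}\le16c$. The map $Q_kh_n$ is the piecewise affine interpolant of $u$. Since $u'$ is uniformly continuous on bounded sets, $[Q_kh_n-u]_{D_k}\to0$. So every $Q_k$ is $16c$-lifting on $D_k$, contrary to Lemma 3. Q.E.D.

We now recall the definition from [1]. For a convex cone $K$ in a Banach space, put $\operatorname{Lin}K=K-K$.

**DEFINITION** *The cone $K$ is a marquee for a set $M$ at $y_0\in M$ if each $\bar y\in K$ admits numbers $\varepsilon,\delta>0$ and a $C^1$ map $\Psi$, from a neighbourhood of $0$ into the space, such that $\Psi(0)=0$, $\Psi'(0)=I$, and $y_0+\Psi(v)\in M$ whenever*

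$$v=t(\bar y+e),\qquad t>0,\quad e\in\operatorname{Lin}K,\quad\|e\|\le\varepsilon,\quad\|v\|\le\delta .$$

If $K$ is a subspace, this means that a single such $\Psi$ maps a neighbourhood of $0$ in $K$ into $M-y_0$, as one sees by taking $\bar y=0$.

If a marquee satisfies $\dim\operatorname{Lin}K\ge2$, then $M$ contains a $C^1$ surface. Indeed, fix $\bar y\in K$ and a small $t>0$, and let $e$ range over a small disc in a plane of $\operatorname{Lin}K$. The map $e\mapsto y_0+\Psi(t(\bar y+e))$ takes values in $M$, and its derivative is injective because $\Psi'$ is close to $I$. So for $r=1$, *all marquees of all level sets of the map $f$ in Theorem 4 have dimension at most one.*

**THEOREM 5** *Let $Y$ be a real Banach space and $r\ge1$ an integer. The following conditions are equivalent, where $W$ and $Z$ range over all real Banach spaces.*

1. *$Y$ is Hilbertian.*
2. *If $F:\mathbb R^2\times Y\to W$ is of class $C^r$, $F(x_0,y_0)=0$ and $F'_y(x_0,y_0)$ is onto, then equation (1) has a $C^r$ solution $y(x)$ near $x_0$ with $y(x_0)=y_0$.*
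3. *If $f:Y\to W$ is of class $C^1$ and $f'(y_0)$ is onto, then $\operatorname{Kern}f'(y_0)$ is a marquee for $\{y:f(y)=f(y_0)\}$ at $y_0$.*
4. *If sets $M_1,M_2\subset Z$ have marquees $K_1,K_2$ at $0$ that are closed subspaces isomorphic to $Y$, and $K_1+K_2=Z$, then $K_1\cap K_2$ is a marquee for $M_1\cap M_2$ at $0$.*
5. *For every closed subspace $N\subset Y$, every Lipschitz map $\mathbb Z^2\to Y/N$ has a Lipschitz lifting to $Y$.*

**PROOF** Suppose that $Y$ is Hilbertian. Then every bounded surjection defined on $Y$ has a bounded linear right inverse, which gives condition 5. For condition 2, let $P$ be a right inverse of $F'_y(x_0,y_0)$ and apply the classical implicit function theorem to $F(x,y_0+Pw)=0$.

For condition 4 we use Theorem 5 of [1]. It states that $K_1\cap K_2$ is a marquee for $M_1\cap M_2$ if $Z$ is the topological direct sum of subspaces $L_1\subset\operatorname{Lin}K_1$ and $L_2\subset\operatorname{Lin}K_2$. Take $L_1=K_1$, and let $L_2$ be a closed complement of $K_1\cap K_2$ in the Hilbertian space $K_2$.

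Next we show that condition 4 implies condition 3. We may assume that $y_0=0$ and $f(0)=0$. In $Z=Y\times W$ let $M_1$ be the graph of $f$, let $K_1$ be the graph of $f'(0)$, and let $M_2=K_2=Y\times\{0\}$. The map

$$(y,w)\mapsto\big(y,\ w+f(y)-f'(0)y\big)$$

shows that $K_1$ is a marquee for $M_1$. Both $K_i$ are isomorphic to $Y$, and $K_1+K_2=Z$ because $f'(0)$ is onto. So $\operatorname{Kern}f'(0)\times\{0\}$ is a marquee for $f^{-1}(0)\times\{0\}$. If $\Psi$ is the corresponding map, the first coordinate of $\Psi(y,0)$ is the map required in condition 3.

Finally, suppose that $Y$ is not Hilbertian. By property 1 in Theorem 4, condition 2 fails for $F(x,y)=Qy-g(x)$. Now apply Theorem 4 with $r=1$. Property 2 shows that condition 3 fails, and hence so does condition 4. Property 3 shows that condition 5 fails. Q.E.D.

**REMARK** The proof shows that $Y$ must still be Hilbertian if condition 2 asks only for a $C^{r-1,1}$ solution. The same holds if condition 3 asks only that the two-dimensional subspaces of the kernel be marquees.

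**REMARK** Two parameters are the fewest possible in property 1 of Theorem 4. Let $g:\mathbb R\to W$ be of class $C^r$. By the Bartle–Graves theorem [20], $Q$ has a continuous right inverse, so $g^{(r)}$ has a continuous lifting. Integrating it $r$ times, with suitable constants, gives a $C^r$ lifting of $g$.

**REMARK** In condition 4 it is the marquees that are isomorphic to $Y$. The same intersection property within one fixed ambient space does not characterize Hilbert spaces, since it holds in $\ell_1$. Indeed, suppose that $K_1+K_2=\ell_1$ with the $K_i$ closed subspaces. The lifting property of $\ell_1$ gives bounded operators $P_i:\ell_1\to K_i$ with $P_1+P_2=I$. Let $\Psi_1,\Psi_2$ be the maps of the two marquees. As in [1], one can then solve $\Psi_1(v+P_1z)=\Psi_2(v-P_2z)$ for $z=z(v)$, and the common value is the required map $\Psi(v)$.
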